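# BOUNDARY ECHOES LIMIT THE INTERIOR CONVERGENCE RATES OF COMPACTLY SUPPORTED RADIAL BASIS FUNCTION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the periodic white noise model, regularization with a compactly supported radial basis function of Sobolev order $s$ is rate optimal up to smoothness $2s$. We show that on a smooth bounded domain this can fail even when the error is measured far from the boundary. The boundary bias reappears at integer multiples of the fixed support radius $\sigma$. For Wendland, Buhmann and product functions, on a region containing the points at depth $j\sigma$, no choice of the smoothing parameter exploits smoothness beyond $s+1/2+j\kappa$. Here $j\sigma$ is less than the interior ball radius of the domain, and $\kappa\ge0$ measures the smoothness at the edge of the support. For $s\ge1$ we obtain matching rate exponents, on all smooth domains if $\kappa>0$, and on balls whose diameter is not a multiple of $\sigma$ if $\kappa=0$. Wendland functions in odd dimensions have $\kappa=0$, so their echoes do not weaken in order with depth. We also find the least degree of a polynomial basis function of given smoothness that retains the periodic range once a strip narrower than $\sigma$ is discarded.

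*Key words and phrases:* boundary effects, lower bound, method of regularization, radial basis functions, saturation, Wendland functions.

## 1. Introduction

Radial basis functions $\Phi(x)=\phi(|x|)$ with compact support lead to sparse linear systems, which makes them attractive for smoothing large data sets. The constructions of Wendland (1995) and Buhmann (2003) have Fourier transforms of exact order $|\omega|^{-2s}$ for some $s>d/2$. Their reproducing kernel Hilbert spaces $H_\Phi$ are therefore Sobolev spaces of order $s$.

Lin and Yuan (2006) studied regularization with these functions in the univariate periodic white noise model. They proved rate optimality over Sobolev balls of order $1\le m\le 2s$, and showed that tuning by $C_p$ preserves it. They expected the periodic results to be informative in more general settings. We ask how much of the range $m\le2s$ survives when there is a boundary.

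Let $\Omega\subset R^d$ be a bounded domain with $C^\infty$ boundary, an interval if $d=1$. We observe
$$dY(x)=f(x)\,dx+n^{-1/2}dW(x),\qquad x\in\Omega, \tag{1.1}$$
where $dW$ is Gaussian white noise. The regularization estimator $\hat f_\lambda$ solves
$$\min_{g\in H_\Phi}\Big[\int_\Omega g^2\,dx-2\int_\Omega g\,dY+\lambda\|g\|_{H_\Phi}^2\Big]. \tag{1.2}$$

Some loss near the boundary is to be expected. For splines of order $s$, the boundary limits the global order of accuracy to $s+1/2$; see Rice and Rosenblatt (1983) for smoothing and Johnson (2001) for interpolation. For smoothing splines, however, the effect is confined to a shrinking layer, because the equivalent kernel decays exponentially (Nychka (1995)). This is why a periodic analysis is usually trusted in the interior. A compactly supported kernel would seem to be more local still.

We show that the opposite can hold. Take $\Omega=(-\pi,\pi)$ and Wendland's $C^{2k}$ function, $k\ge1$, with support radius $\sigma<\pi$ such that $2\pi/\sigma$ is not an integer. The periodic rate for smooth functions is $n^{-(4k+4)/(4k+5)}$. In (1.1), even for $f\equiv1$, the integrated squared error on *every* subinterval longer than $2\sigma$ is at least of order
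$$n^{-(2k+3)/(2k+4)}$$
with probability tending to one, simultaneously for all $\lambda$. This exponent is sharp. The cause is the singularity of $\Phi$ at the edge of its support, which copies the boundary layer to depths $\sigma,2\sigma,\ldots$. We call the copies echoes, and we determine their order in every dimension.

The closest earlier work on interior rates that we know is Schaback (2018, Section 6), on interpolation. He splits the target into parts generated inside and outside the domain, and observes that for a compactly supported kernel the outside part is invisible far enough from the boundary. Our lower bound shows that, for regularization, such a distance does not guarantee the full order.

Other work concerns global errors. Li, Zhang and Lin (2023) prove saturation of kernel ridge regression at order $2s$. Karvonen, Santin and Wenzel (2025) and Wenzel and Santin (2026) describe interpolation orders between $s$ and $2s$ through powers of the kernel operator, whose ranges involve implicit boundary conditions. Xiang, Dai, Genton and Wang (2026) obtain optimal rates with shrinking supports for $m\le s$. In kriging, it is known that irregularity of a covariance away from the origin has nonlocal effects (Stein (1999)), and that the exponent at the edge of the support governs equivalence with Matérn models (Bevilacqua, Faouzi, Furrer and Porcu (2019)). To our knowledge, none of these gives an interior lower bound or the dependence of the rate on depth.

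Section 2 describes the basis functions. Section 3 gives the lower bound and the exact rates. Section 4 treats tuning and the choice of basis function, and Section 5 lists what remains open. Proofs are in the Appendix.

We write $\hat g(\omega)=\int g(x)e^{-\mathrm ix\cdot\omega}dx$ for Fourier transforms, $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and $\|\cdot\|_U$ for the norm of $L_2(U)$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $\lambda$.

## 2. Radial Basis Functions with Compact Support

We use three properties of $\Phi(x)=\phi(|x|)$.

**Condition A.**

(A1) $\Phi$ is continuous, vanishes for $|x|\ge\sigma$, and $\hat\Phi(\omega)\asymp\langle\omega\rangle^{-2s}$ for some $s>d/2$.

(A2) On $(0,\sigma]$ we have $\phi(r)=(\sigma-r)^\rho\phi_1(r)$, where $\rho>0$, $\phi_1\in C^\infty((0,\sigma])$ and $\phi_1(\sigma)\ne0$.

(A3) For a radial $\chi\in C_c^\infty(\{|x|<\sigma\})$ equal to one near the origin, $p=\widehat{\chi\Phi}$ satisfies $|\partial^\alpha p(\omega)|\le C_\alpha\langle\omega\rangle^{-2s-|\alpha|}$ for every multi-index $\alpha$.

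The key quantity is
$$\kappa=\rho+\frac{d+1}2-2s. \tag{2.1}$$
The edge of the support contributes an oscillating term of size $|\omega|^{-2s-\kappa}$ to $\hat\Phi$, and Condition A forces $\kappa\ge0$ (Lemma 1). The functions below have unit support radius. Rescaling changes neither $s$ nor $\kappa$.

### 2.1. Wendland functions

Put $Ig(r)=\int_r^\infty tg(t)dt$. For integers $k\ge1$ and $\ell\ge\lfloor d/2\rfloor+k+1$, let $\phi^{k,\ell}=I^k(1-r)_+^\ell$. This is a polynomial of degree $\ell+2k$ on $[0,1]$, with
$$s=k+\frac{d+1}2,\qquad\rho=\ell+k,\qquad\kappa=\ell-k-\frac{d+1}2.$$
Wendland's function $\phi_{d,k}$ uses the smallest $\ell$. It has $\kappa=0$ for odd $d$ and $\kappa=1/2$ for even $d$.

### 2.2. Buhmann functions

These are given by
$$\phi(r)=\int_{r^2}^1(1-r^2/t)^\gamma t^\alpha(1-t^b)^\tau dt,\qquad r\le1,$$
where $0<b\le1/2$, $\tau\ge1$, and $(\alpha,\gamma)$ lies in the ranges listed by Lin and Yuan (2006, Section 2.2). Here
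$$s=1+\alpha+\frac d2,\qquad\rho=\gamma+\tau+1,\qquad\kappa=\gamma+\tau-2\alpha-\frac{d+1}2.$$

### 2.3. Product functions

Multiplying either type by a Gaussian $e^{-\varrho r^2/2}$ leaves $s$, $\rho$ and $\kappa$ unchanged.

**Proposition 1.** *The functions in Sections 2.1–2.3 satisfy Condition A with the stated parameters.*

## 3. Rates of Convergence in the Interior

Let $\nu(y)$ be the outer unit normal at $y\in\partial\Omega$. Let $r_0>0$ be the largest number such that the open ball $B(y-r_0\nu(y),r_0)$ lies in $\Omega$ for every $y\in\partial\Omega$. If $\Omega$ is a ball, $r_0$ is its radius. Define
$$\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\delta\},\qquad\Gamma_j=\{y-j\sigma\nu(y):y\in\partial\Omega\},$$
and
$$m_j=s+\tfrac12+j\kappa.$$
When $j\sigma<r_0$, the set $\Gamma_j$ consists of the points at depth $j\sigma$. Some statements need a further condition.

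**Condition B.** $s\ge1$, and either $\kappa>0$, or $\Omega$ is a ball whose diameter is not an integer multiple of $\sigma$.

**Theorem 1.** *Assume Condition A. Let $j\ge1$ satisfy $j\sigma<r_0$, and let $U\subset\Omega$ be open. Suppose that one of the following holds.*

1. *$U$ contains $\Gamma_j$, and $f$ is a nonzero multiple of $e^{x_1}$.*
2. *$\Omega$ is a ball, Condition B holds, $U$ meets $\Gamma_j$, and $f$ is a nonzero constant.*

*Then there is $c>0$ such that*
$$\|E\hat f_\lambda-f\|_U\ge c\min(1,\lambda)^{m_j/(2s)}\quad\text{for all }\lambda>0, \tag{3.1}$$
*and*
$$P\Big(\inf_{\lambda>0}\|\hat f_\lambda-f\|_U^2\ge c\,n^{-\frac{2m_j}{2m_j+d}}\Big)\to1. \tag{3.2}$$

The infimum in (3.2) is inside the probability. The bound therefore applies to an oracle who chooses $\lambda$ knowing both the data and $f$. The example in Section 1 is part 2 with $s=k+1$ and $\kappa=0$, since every subinterval longer than $2\sigma$ meets some $\Gamma_j$ with $j\sigma<\pi$.

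The next theorem shows that the echoes are the only new obstruction. Let
$$\mathcal R_n(m,\delta)=\inf_{\hat\lambda}\ \sup_{\|f\|_{H^m(\Omega)}\le1}E\|\hat f_{\hat\lambda}-f\|^2_{\Omega_\delta},$$
where the infimum is over all data-dependent choices $\hat\lambda>0$.

**Theorem 2.** *Assume Conditions A and B. Let $j\ge1$, $(j-1)\sigma<\delta<j\sigma<r_0$ and $m>0$, and put $\bar m=\min(m,2s,m_j)$. If $\min(m,2s)\ne m_j$, then*
$$\mathcal R_n(m,\delta)\asymp n^{-\frac{2\bar m}{2\bar m+d}},$$
*and $\lambda=n^{-2s/(2\bar m+d)}$ attains this rate. If $\min(m,2s)=m_j$, the lower bound still holds, and the upper bound holds with $\bar m$ replaced by any smaller positive number. The lower bound does not require Condition B.*

Under these conditions, the largest usable smoothness is a staircase function of the depth:
$$\min\Big\{2s,\ s+\frac12+\kappa\Big\lceil\frac\delta\sigma\Big\rceil\Big\}.$$
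For Wendland's functions in even dimensions, each additional support radius discarded gains half an order, until $2s$ is reached. In odd dimensions the staircase is flat. The usable smoothness stays at $k+1+d/2$, whereas $2s=2k+d+1$.

## 4. Tuning and the Choice of Basis Function

Lin and Yuan (2006) tune $\lambda$ jointly with a radius from a finite list. This does not remove the echoes. Suppose that $\kappa=0$, and that the candidate radii $\sigma_1,\ldots,\sigma_J$ satisfy $\delta+\sigma_i<r_0$. Apply Theorem 1(1) to each, with $j=\lfloor\delta/\sigma_i\rfloor+1$. For the single function $f=e^{x_1}$ we obtain
$$P\Big(\min_{i\le J}\inf_{\lambda>0}\|\hat f_{\lambda,\sigma_i}-f\|^2_{\Omega_\delta}\ge c\,n^{-\frac{2s+1}{2s+1+d}}\Big)\to1.$$
This covers $C_p$, cross-validation and every other selection rule.

The remedy is a smoother edge. Wendland (1995) showed that $3k+\lfloor d/2\rfloor+1$ is the least degree compatible with positive definiteness and $C^{2k}$ smoothness. If the full range $m\le2s$ is wanted in the interior, the answer changes.

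**Theorem 3.** *Let $k\ge1$ be an integer, $s=k+(d+1)/2$ and $0<\delta<\sigma<r_0$.*

1. *Suppose that $\phi$ is a polynomial on $[0,\sigma]$ and satisfies (A1) with this $s$. If $\mathcal R_n(2s,\delta)\lesssim n^{-4s/(4s+d)}$, then its degree is at least $4k+d+1$.*
2. *The function $\phi^{k,2k+d+1}(r/\sigma)$ has degree $4k+d+1$, and gives $\mathcal R_n(m,\delta)\asymp n^{-2m/(2m+d)}$ for all $0<m\le2s$.*

For example, when $d=k=1$, replacing $(1-r)_+^3(1+3r)$ by $(1-r)_+^5(1+5r)$ improves the best interior rate from $n^{-5/6}$ to $n^{-8/9}$ under the conditions of Theorem 2. The two kernels have the same sparsity pattern and the same Sobolev space.

## 5. Discussion

The periodic rates depend on the basis function only through $s$. Our results show that basis functions with equivalent Hilbert space norms can have different polynomial rates at a fixed distance from the boundary. They also show that the minimal degree of Wendland's functions has a statistical cost.

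Several cases are not settled here. When $\kappa=0$, the lower bound holds on all smooth domains, but we match it only on the balls allowed by Condition B. In the borderline case of Theorem 2 we determine the exponent but not any logarithmic factor. We have kept $\sigma$ fixed and worked in the white noise model, so shrinking supports and discrete designs need separate arguments.

## Appendix

The boundary identities below are of Pohozaev type; see Ros-Oton and Serra (2014) for a nonlocal example. The geometric mean in Lemma 3 is modelled on Savaré (1998). Lemma 4 adapts the usual argument for propagation of singularities.

**Proof of Proposition 1.** Wendland (1998, Theorem 2.1) gives $\hat\Phi\asymp\langle\omega\rangle^{-(2k+1+d')}$ for $\phi_{d',k}$ on $R^{d'}$. We have $\phi^{k,\ell}=\phi_{d',k}$ for some $d'\ge d$, and integrating out $d'-d$ frequencies gives (A1). For Buhmann functions, (A1) with $s=1+\alpha+d/2$ is in Buhmann (2003, p. 158).

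Condition (A2) is clear for polynomials. For Buhmann functions, the substitution $t=r^2+z(1-r^2)$ gives
$$\phi(r)=(1-r^2)^{\gamma+\tau+1}\int_0^1z^\gamma(1-z)^\tau t^{\alpha-\gamma}\Big(\frac{1-t^b}{1-t}\Big)^\tau dz,$$
and the integral is smooth and positive for $0<r\le1$.

For (A3), it suffices that near the origin $\Phi$ be a smooth function plus $\sum_{i\ge0}2^{-i(2s-d)}\Psi_i(2^ix)$, with $(\Psi_i)$ bounded in $C_c^\infty$. Indeed, the transform $\sum2^{-2si}\hat\Psi_i(2^{-i}\omega)$ satisfies the required estimates, and multiplying by a smooth cutoff preserves them.

A polynomial that defines a $C^{2k}$ radial function has no odd power below $r^{2k+1}$. A dyadic partition of unity applied to its odd part gives the representation. For Buhmann functions, partition the integral into pieces $t\asymp4^{-i}$. The piece near $t=1$ is smooth near $x=0$. The others have the required form, with $\Psi_i(x)=\int_0^\infty z^\gamma G_i(z+|x|^2)dz$ and $(G_i)$ bounded in $C_c^\infty(0,\infty)$.

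Finally, multiplication by a Gaussian convolves the transforms with a positive Gaussian. This preserves (A1) and (A3), and (A2) is clearly preserved. ∎

**Notation and standard facts.** Write $\|\cdot\|$ and $\|\cdot\|_t$ for the norms of $L_2(R^d)$ and $H^t(R^d)$, and $a(D)$ for the Fourier multiplier with symbol $a$. Put
$$q=\hat\Phi-p,\qquad P=p(D),\qquad Q=q(D),\qquad K=P+Q.$$
Thus $K$ is convolution with $\Phi$. Let $K_\Omega$ be its compression to $L_2(\Omega)$, and put
$$R=(K_\Omega+\lambda)^{-1},\qquad S_\lambda=K_\Omega R,\qquad u=u_\lambda=Rf,\qquad h=\lambda^{1/(2s)}.$$
On $\Omega$ we have $\hat f_\lambda=S_\lambda f+n^{-1/2}S_\lambda\xi$, with $\xi$ white noise. The bias is $-\lambda u$.

Functions in the range of $R$ are extended by zero. Targets $f$ are extended to $R^d$ with comparable Sobolev norm. We write $\|v\|_\partial$ for the $L_2(\partial\Omega)$ norm of the trace from inside $\Omega$. Unless stated otherwise, $0<\lambda\le\lambda_1$ for an arbitrary fixed $\lambda_1$.

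We use the following standard facts (Triebel (1978); Hörmander (1985, Section 18.1)).

- The trace maps $H^1(\Omega)$ boundedly to $H^{1/2}(\partial\Omega)$, and for $t>1/2$,
$$\|v\|_\partial\lesssim\|v\|_\Omega^{1-1/(2t)}\|v\|_{H^t(\Omega)}^{1/(2t)}. \tag{A.1}$$
- The eigenvalues of $K_\Omega$ are $O(i^{-2s/d})$. Hence $\operatorname{tr}S_\lambda^2\lesssim h^{-d}$.
- Suppose $|\partial^\alpha a|\le C_\alpha\langle\omega\rangle^{t-|\alpha|}$ for all $\alpha$. Then the commutator of $a(D)$ with a $C_c^\infty$ function has order $t-1$. Away from the origin, the kernel of $a(D)$ is smooth and decays rapidly with all its derivatives, with bounds depending only on $t$ and the $C_\alpha$.

**Lemma 1.** *For some complex $c_0\ne0$, as $|\omega|\to\infty$,*
$$q(\omega)=|\omega|^{-2s-\kappa}\{c_0e^{\mathrm i\sigma|\omega|}+\bar c_0e^{-\mathrm i\sigma|\omega|}+O(|\omega|^{-1})\}.$$
*Moreover, $\kappa\ge0$, and $p(\omega)\asymp|\omega|^{-2s}$ for large $|\omega|$.*

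**Proof.** Taylor expansion at the edge writes $(1-\chi)\Phi$ as $\sum_{i<N}a_i(\sigma^2-|x|^2)_+^{\rho+i}$, with $a_0\ne0$, plus a compactly supported $C^N$ function. The transform of $(\sigma^2-|x|^2)_+^t$ is a nonzero multiple of $|\omega|^{-t-d/2}J_{t+d/2}(\sigma|\omega|)$. Taking $N$ large and using the asymptotics of Bessel functions gives the expansion.

Since $q=\hat\Phi-p=O(|\omega|^{-2s})$, we have $\kappa\ge0$. At the radii where the leading term of $q$ vanishes, $p\asymp|\omega|^{-2s}$ by (A1). These radii are $\pi/\sigma$ apart, and the gradient bound in (A3) covers the gaps. ∎

The next lemma collects the basic identities. If $f\in H^1(\Omega)$, then $u=(f-Ku)/\lambda$ on $\Omega$ belongs to $H^1(\Omega)$. Its distributional derivatives on $R^d$ are $\partial_au=u_a-\mu_a$. Here $u_a$ is the derivative inside $\Omega$, and $\mu_a=\nu_au\,dS$ is a measure on $\partial\Omega$.

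**Lemma 2.** *If $f=f_1+f_2$ on $\Omega$, then*
$$\|u\|_{-s}+h^s\|u\|\lesssim\|f_1\|_s+h^{-s}\|f_2\|. \tag{A.2}$$
*For $0\le t\le s$, with $h_i=(2^i\lambda)^{1/(2s)}$,*
$$\|u_\lambda\|_{-t}\lesssim\sum_{i\ge0:\ 2^i\lambda\le\lambda_1}h_i^t\|u_{2^i\lambda}\|. \tag{A.3}$$
*For $f\in H^{s+1}$,*
$$\|u_a\|\lesssim\|R\partial_af\|+h^{-1/2}\|u\|_\partial,\qquad\|u\|_{1-s}\lesssim\|f\|_{s+1}+h^{s-1/2}\|u\|_\partial. \tag{A.4}$$
*For $f,g\in H^1(\Omega)$,*
$$\lambda\int_{\partial\Omega}\nu_1\,(Rf)(Rg)\,dS=\langle\partial_1f,Rg\rangle+\langle Rf,\partial_1g\rangle. \tag{A.5}$$

**Proof.** By (A1), $\|u\|_{-s}^2+\lambda\|u\|^2\asymp\langle f,u\rangle$, which gives (A.2).

Next, $u_\lambda-u_{2\lambda}=\lambda(K_\Omega+2\lambda)^{-1}u_\lambda$. By (A.2), this difference has $L_2$ norm $\lesssim\|u_\lambda\|$ and $H^{-s}$ norm $\lesssim h^s\|u_\lambda\|$. Interpolating and telescoping gives (A.3).

Differentiating $\lambda u=f-Ku$ inside $\Omega$ yields
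$$u_a=R\partial_af+RK\mu_a.$$
By (A.2), $\|S_\lambda g\|_{H^s(\Omega)}\lesssim\|Rg\|_{-s}\lesssim h^{-s}\|g\|$. The same estimate gives $\|g-S_\lambda g\|_\Omega\lesssim h^s\|g\|_s$ and $\|g-S_\lambda g\|_{H^s(\Omega)}\lesssim\|g\|_s$. Hence, by (A.1),
$$\|S_\lambda g\|_\partial\lesssim h^{-1/2}\|g\|,\qquad\|g-S_\lambda g\|_\partial\lesssim h^{s-1/2}\|g\|_s.$$
Since $\langle RK\mu_a,g\rangle=\int S_\lambda g\,d\mu_a$, duality gives
$$\|RK\mu_a\|\lesssim h^{-1/2}\|u\|_\partial,\qquad\|RK\mu_a-\mu_a\|_{-s}\lesssim h^{s-1/2}\|u\|_\partial.$$
The first bound gives the first part of (A.4). The second part follows from $\partial_au=R\partial_af+(RK\mu_a-\mu_a)$ and (A.2).

For (A.5), apply the divergence theorem to $\lambda(Rf)(Rg)$, and substitute $\lambda Rf=f-KRf$ and $\lambda Rg=g-KRg$ in the differentiated factors. The terms containing $\partial_1K$ cancel, because this operator is bounded and antisymmetric. ∎

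**Lemma 3.** *Assume Condition B, and put $[f]=(\|f\|_s\|f\|_{s+1})^{1/2}$. Then*
$$h^s\|u\|_\partial+h^{s-1/2}\|u\|\lesssim[f]. \tag{A.6}$$
*Consequently, for $m>0$ with $m\ne s+1/2$,*
$$\lambda\|u\|\lesssim h^{\min(m,s+1/2)}\|f\|_m. \tag{A.7}$$

**Proof.** *Step 1: reduction to the trace.* Let $\Pi$ be the projection on frequencies $|\omega|>1/h$. Duality and (A.1) with $t=1$ give $\||D|^{-1}\Pi\mu_a\|\lesssim h^{1/2}\|u\|_\partial$. Thus
$$\|\Pi u\|\lesssim h\sum_a\|u_a\|+h^{1/2}\|u\|_\partial.$$
Since $s\ge1$, we also have $\|u-\Pi u\|\lesssim h^{1-s}\|u\|_{1-s}$. With (A.4) and (A.2), these bounds give
$$h^{s-1/2}\|u\|\lesssim h^s\|u\|_\partial+h^{1/2}\|f\|_{s+1}.$$
By (A.2), the left side is also $\lesssim h^{-1/2}\|f\|_s$. As $\min(h^{1/2}\|f\|_{s+1},h^{-1/2}\|f\|_s)\le[f]$, we conclude that
$$h^{s-1/2}\|u\|\lesssim h^s\|u\|_\partial+[f]. \tag{A.8}$$

*Step 2: a boundary identity.* Let $V$ be a $C_c^\infty$ vector field with $V\cdot\nu=1$ on $\partial\Omega$. The divergence theorem gives
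$$\frac\lambda2\|u\|_\partial^2=\langle u,V\cdot\nabla f\rangle+\frac\lambda2\int_\Omega u^2\operatorname{div}V-\langle u,V\cdot\nabla Pu\rangle-\langle u,V\cdot\nabla Qu\rangle.$$
The symmetric part of $V\cdot\nabla P$ is $\frac12\sum_a[V_a,\partial_aP]$, which has order $-2s$. By (A.2), the first three terms are $O([f]^2)$. Hence
$$h^{2s}\|u\|^2_\partial\lesssim[f]^2+|\langle u,V\cdot\nabla Qu\rangle|. \tag{A.9}$$

*Step 3: the case $\kappa>0$.* Fix $0<\theta<1/2$ with $2\theta\ge1-\kappa$. By Lemma 1, the last term of (A.9) is $\lesssim\|u\|_{\theta-s}^2$.

Fix $\lambda_0>0$, and let $M$ be the supremum of $h^{s-1/2}\|u_\lambda\|$ over $\lambda_0\le\lambda\le\lambda_1$. It is finite. For such $\lambda$, (A.3) and (A.2) give
$$\|u_\lambda\|_{\theta-s}\lesssim\sum_i\min(h_i^{-\theta}\|f\|_s,\ h_i^{1/2-\theta}M)\lesssim\|f\|_s^{1-2\theta}M^{2\theta}.$$
Now (A.8) and (A.9) imply $M\lesssim[f]+[f]^{1-2\theta}M^{2\theta}$. Hence $M\lesssim[f]$ uniformly in $\lambda_0$, and (A.6) follows.

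*Step 4: the case $\kappa=0$ and $\Omega=B(0,r_0)$.* Condition B allows us to take, near $\bar\Omega$,
$$V(x)=w(|x|)\frac x{|x|},\qquad w(t)=\frac{\sin(2\pi t/\sigma)}{\sin(2\pi r_0/\sigma)}.$$
This field is smooth. Write $(1-\chi)\Phi(z)=\Psi(z)=\psi(|z|)$, $z=x-y$ and $e=z/|z|$. By symmetrization,
$$\langle u,V\cdot\nabla Qu\rangle=\frac12\iint u(x)u(y)F\,\psi'(|z|)\,dx\,dy,\qquad F=\{V(y+z)-V(y)\}\cdot e.$$

Decompose $y=te+y^\perp$ with $y^\perp\perp e$. When $y^\perp=0$, oddness of $w$ gives $F=w(t+|z|)-w(t)$. This vanishes at $|z|=\sigma$ by periodicity. Taylor's formula therefore gives
$$F=(\sigma-|z|)F_0+\sum_aF_ay_a^\perp,$$
with coefficients smooth for $z\ne0$.

Let $L_{ab}=y_b\partial_{y_a}-y_a\partial_{y_b}$. Then
$$y_a^\perp\psi'(|z|)=\sum_be_b\,L_{ab}\Psi(x-y).$$
The fields $L_{ab}$ are divergence free and tangent to $\partial\Omega$, so we may integrate by parts in $y$ without boundary terms. The result is a finite sum of terms
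$$\iint u(x)\tilde u(y)G(x,y)\tilde\Psi(x-y)\,dx\,dy.$$
Here $\tilde u$ is $u$ or some $L_{ab}u$, and $\tilde\Psi(z)$ is $\Psi(z)$ or $(\sigma-|z|)\psi'(|z|)$. We may take $G\in C_c^\infty$, since $\Psi$ vanishes near zero.

By the proof of Lemma 1, both choices of $\tilde\Psi$ have transform $O(\langle\omega\rangle^{-2s})$. Write $G$ as a Fourier integral. Multiplication by $e^{\mathrm ix\cdot\omega}$ has norm $O(\langle\omega\rangle^s)$ on $H^{-s}$, so each term is $\lesssim\|u\|_{-s}\|\tilde u\|_{-s}$. Rotation invariance gives $L_{ab}u=RL_{ab}f$. By (A.2), each term is therefore $\lesssim[f]^2$. Now (A.9) and (A.8) give (A.6).

*Step 5.* Split $f$ into dyadic frequency blocks $f_i$. Then
$$\lambda\|Rf_i\|\lesssim\min(h^{s+1/2}[f_i],\|f_i\|)\lesssim\min\{(2^ih)^{s+1/2},1\}\,2^{-im}\|f\|_m.$$
Summing over $i\ge0$ proves (A.7). ∎

We now turn to the echoes. The operators $P$ and $Q$ commute, and their kernels are supported in $|x|\le\sigma$. Thus
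$$(P+\lambda)^j-(-Q)^j=A_\lambda(K+\lambda),\qquad A_\lambda=\sum_{l=0}^{j-1}(P+\lambda)^{j-1-l}(-Q)^l,$$
and the kernel of $A_\lambda$ is supported in $|x|\le(j-1)\sigma$. Since $(K+\lambda)u=f$ on $\Omega$,
$$G_\lambda:=(P+\lambda)^ju-(-Q)^ju-A_\lambda f\quad\text{vanishes on }\Omega_{(j-1)\sigma}. \tag{A.10}$$

The next lemma is the main step. It says that the jump of $u$ at the boundary can be observed from depth $j\sigma$.

**Lemma 4.** *Let $f\in C_c^\infty(R^d)$ be nonzero on $\Omega$. Let $j\sigma<r_0$ and $y_0\in\partial\Omega$, and let $U$ be an open set containing $y_0-j\sigma\nu(y_0)$. Then $y_0$ has a neighborhood $\Sigma$ in $\partial\Omega$ such that, for all small $\eta>0$ and all $\lambda\le\lambda_1$,*
$$\|u\|_{L_2(\Sigma)}\le C\eta^{-1/2-j\kappa}(1+\lambda\eta^{-2s})^j\|u\|_U+C\eta^{1/2}\|u\|_{H^1(\Omega)}.$$
*The constant $C$ does not depend on $\eta$ or $\lambda$.*

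**Proof.** Put $e=\nu(y_0)$ and $L=j\sigma$. For small $\epsilon>0$, put $\epsilon'=(4L+1)\epsilon$. Since $L<r_0$, we can choose $\epsilon$ so that
$$B_0:=B(y_0-Le,2\epsilon')\subset U\cap\Omega_{(j-1)\sigma},\qquad B(y_0-2l\sigma e,3\epsilon')\subset\Omega\quad(1\le l\le j).$$
The second inclusion is possible because these centers lie in the open ball $B(y_0-r_0e,r_0)$.

Choose a real $\beta\in C_c^\infty(B(e,\epsilon))$ with $\beta(e)=1$. Then choose a real $\zeta\in C_c^\infty(B(y_0,\epsilon))$ with $\zeta(y_0)=1$. Take its support so small that, on its intersection with $\partial\Omega$,
$$e\cdot\nu\ge\tfrac12,\qquad\int_R\beta(t\nu)^2dt\ge c>0.$$
Let $\Sigma=\{\zeta>1/2\}\cap\partial\Omega$ and $v=\zeta\,\beta(\eta D)u$.

*Step 1: propagation.* Let $b$ range over a bounded family in $C_c^\infty(B(e,\epsilon))$, and let $|t|\le2L$. The kernel of $e^{\mathrm it|D|}b(\eta D)$ is
$$(2\pi\eta)^{-d}\int e^{\mathrm i(x\cdot\omega+t|\omega|)/\eta}b(\omega)\,d\omega.$$
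The phase has gradient $x+t\omega/|\omega|$, of length at least $|x+te|-4L\epsilon$. Repeated integration by parts shows that the kernel has $L_1$ norm $O(\eta^N)$ outside $B(-te,\epsilon')$, for every $N$.

*Step 2: an upper bound for $v$.* Put $\beta_1(\omega)=|\omega|^{j(2s+\kappa)}\beta(\omega)$, and take the test function
$$z=e^{\mathrm iL|D|}\beta_1(\eta D)(\zeta v).$$
By (A3), the functions $\{(p(\omega/\eta)+\lambda)/(\eta^{2s}+\lambda)\}^j\beta_1(\omega)$ form a bounded family in $C_c^\infty$. By Step 1, both $z$ and $(P+\lambda)^jz$ have $L_2$ norm $O(\eta^N\|v\|)$ outside $B_0$. Also $\|(P+\lambda)^jz\|\lesssim(\eta^{2s}+\lambda)^j\|v\|$.

Since $f$ is smooth and $z$ has frequencies of order $1/\eta$, we have $\langle A_\lambda f,z\rangle=O(\eta^N\|v\|)$. Note also that $\|u\|\ge\|f\|_\Omega/(\|K\|+\lambda_1)\gtrsim1$. Pairing (A.10) with $z$ therefore gives
$$|\langle Q^ju,z\rangle|\lesssim\{(\eta^{2s}+\lambda)^j\|u\|_U+\eta^N\|u\|\}\|v\|. \tag{A.11}$$

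On the other hand, Lemma 1 and the binomial theorem give
$$\eta^{-j(2s+\kappa)}\langle Q^ju,z\rangle=\sum_{l=0}^j\binom jlc_0^{j-l}\bar c_0^{\,l}\big\langle\zeta e^{-2\mathrm il\sigma|D|}\beta(\eta D)u,\ v\big\rangle+O(\eta\|u\|\|v\|).$$
The term $l=0$ equals $c_0^j\|v\|^2$.

For $l\ge1$, take $\chi_l\in C_c^\infty(\Omega)$ equal to one on $B(y_0-2l\sigma e,2\epsilon')$. By Step 1, we may replace $u$ by $\chi_lu$ in the $l$th term, with error $O(\eta^N\|u\|\|v\|)$. Since $\chi_lu\in H^1(R^d)$, we have $\|\beta(\eta D)\chi_lu\|\lesssim\eta\|u\|_{H^1(\Omega)}$. Comparing with (A.11), with $N$ large, we get
$$\|v\|\lesssim\eta^{-j\kappa}(1+\lambda\eta^{-2s})^j\|u\|_U+\eta\|u\|_{H^1(\Omega)}. \tag{A.12}$$

*Step 3: a lower bound for $v$.* As $\zeta$ is Lipschitz, $\|v-\beta(\eta D)(\zeta u)\|\lesssim\eta\|u\|$. The derivative of $\zeta u$ in direction $e$ is its interior derivative minus $\varphi\,dS$, where $\varphi=(e\cdot\nu)\zeta u$ on $\partial\Omega$. Therefore
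$$\|\beta(\eta D)(\varphi\,dS)\|\lesssim\eta^{-1}\|v\|+\|u\|_{H^1(\Omega)}. \tag{A.13}$$

Let $g$ be the real part of the inverse transform of $\beta^2$. It is an even Schwartz function. With $g_\eta=\eta^{-d}g(\cdot/\eta)$, the square of the left side of (A.13) is $\iint g_\eta(x-y)\varphi(x)\varphi(y)dS_xdS_y$. This equals
$$\int\varphi(x)^2\int g_\eta(x-y)\,dS_y\,dS_x-\frac12\iint g_\eta(x-y)\{\varphi(x)-\varphi(y)\}^2dS_x\,dS_y.$$
Rescaling the boundary about $x$ shows that, uniformly in $x\in\partial\Omega$,
$$\eta\int g_\eta(x-y)\,dS_y\longrightarrow\int_{\nu(x)^\perp}g=\frac1{2\pi}\int_R\beta(t\nu(x))^2dt.$$
The first term is thus at least $c'\eta^{-1}\|\varphi\|^2_{L_2(\partial\Omega)}$ for small $\eta$. Since $|g_\eta(x)|\lesssim|x|^{-d}$, the second is bounded in absolute value by $C\|\varphi\|^2_{H^{1/2}(\partial\Omega)}\lesssim\|u\|^2_{H^1(\Omega)}$. When $d=1$, the boundary integrals are two-point sums and these estimates are immediate. Hence
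$$\|u\|_{L_2(\Sigma)}\lesssim\eta^{-1/2}\|v\|+\eta^{1/2}\|u\|_{H^1(\Omega)}.$$
Together with (A.12), this proves the lemma. ∎

**Lemma 5.** *Let $U\subset\Omega$ be open and nonempty, and let $M>0$. Suppose that $\lambda\|u_\lambda\|_U\gtrsim\min(1,h)^M$ for all $\lambda>0$. Then, for some $c>0$,*
$$P\Big(\inf_{\lambda>0}\|\hat f_\lambda-f\|_U^2\ge cn^{-2M/(2M+d)}\Big)\to1.$$

**Proof.** Put $h_*=C_*n^{-1/(2M+d)}$. The variable $\|S_\lambda\xi\|^2$ decreases in $\lambda$, and its mean and variance are $O(h^{-d})$ for $h\le1$. Apply Chebyshev's inequality at $h=2^{-i}h_*$, $i\ge0$. With probability $1-O(h_*^d)$,
$$\|S_\lambda\xi\|^2\le C\min(h,h_*)^{-d}\quad\text{for all }\lambda>0, \tag{A.14}$$
where $C$ does not depend on $C_*$. Fix $C_*$ large. On this event, for $h\ge h_*$, the bias exceeds twice the noise term, and the error is $\gtrsim h_*^M$.

Now let $h\le h_*$. Take $N\asymp h^{-d}$ disjoint translates in $U$ of a smooth bump of width $C_1h$. Every $g$ in their span satisfies $\|g\|_s\lesssim(C_1h)^{-s}\|g\|$, by interpolation between integer orders. For $C_1$ large, (A.2) gives $\|g-S_\lambda g\|\le\|g\|/2$.

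The projection of $\hat f_\lambda-f$ on this span is therefore Gaussian, with covariance at least $1/(4n)$ times the identity. Bounding its density by its maximum gives, for a small $c_1>0$,
$$P(\|\hat f_\lambda-f\|_U^2\le c_1h^{-d}/n)\le e^{-N}.$$

Use this on the grid $\lambda=h_*^{2s}(1+1/n)^{-i}$, $i\ge0$. Each dyadic range of $h$ contains $O(n)$ grid points, and $h_*^{-d}$ grows as a power of $n$. The probabilities thus sum to $o(1)$.

Finally, if $\lambda'\le\lambda\le(1+1/n)\lambda'$, the identity $S_{\lambda'}-S_\lambda=(\lambda-\lambda')RS_{\lambda'}$ gives
$$\|\hat f_\lambda-\hat f_{\lambda'}\|_\Omega\le n^{-1}\|\hat f_{\lambda'}\|_\Omega.$$
On (A.14), this is $o(n^{-1/2}h^{-d/2})$ uniformly. So the squared error is $\gtrsim h_*^{-d}/n$ for all $h\le h_*$. ∎

**Proof of Theorem 1.** By Lemma 5 it suffices to prove (3.1). By linearity we may take $f=e^{x_1}$ or $f=1$ on $\Omega$, extended to a $C_c^\infty$ function. As $\lambda\to\infty$, $\lambda u\to f$ in $L_2(\Omega)$. So (3.1) holds for $\lambda$ above some $\lambda_1$, and we assume $\lambda\le\lambda_1$. Then $\langle Rf,f\rangle\gtrsim1$.

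We first show that
$$\|u\|_\partial\gtrsim h^{-s}. \tag{A.15}$$
In part 1, (A.5) with $g=f$ gives
$$\lambda\int_{\partial\Omega}\nu_1u^2dS=2\langle Rf,f\rangle\gtrsim1.$$
In part 2, (A.5) with $g=x_1$ gives $\lambda\|u\|_\partial\|Rg\|_\partial\ge\langle Rf,f\rangle\gtrsim1$, while $\|Rg\|_\partial\lesssim h^{-s}$ by Lemma 3. Both cases give (A.15).

In both cases $R\partial_af$ is either $u$ or zero. Also $\|u\|\lesssim h^{-s}\lesssim\|u\|_\partial$, by (A.2) and (A.15). Thus (A.4) yields
$$\|u\|_{H^1(\Omega)}\lesssim h^{-1/2}\|u\|_\partial. \tag{A.16}$$

In part 1, cover $\partial\Omega$ by finitely many neighborhoods from Lemma 4. In part 2, $u$ is radial and so is constant on $\partial\Omega$, and a single neighborhood suffices. Take $\eta=\epsilon h$ in Lemma 4 and use (A.16):
$$\|u\|_\partial\le C_\epsilon h^{-1/2-j\kappa}\|u\|_U+C\epsilon^{1/2}\|u\|_\partial,$$
where $C$ does not depend on $\epsilon$. For small fixed $\epsilon$ the last term is absorbed. By (A.15),
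$$\lambda\|u\|_U\gtrsim h^{2s}h^{1/2+j\kappa}h^{-s}=h^{m_j}.\qquad∎$$

**Proof of Theorem 2.** Put $U=\Omega_\delta$.

*Lower bound.* No estimator has worst-case risk of smaller order than $n^{-2m/(2m+d)}$ over a ball of $H^m$ on an open set (see Ibragimov and Has'minskii (1981)). Since $\Gamma_j\subset U$, Theorem 1(1) gives the bound with $m_j$ in place of $m$.

For the bound with $2s$, take $f=Kg$ with $g\in C_c^\infty(U)$ nonzero and suitably scaled. This $f$ is smooth, and
$$\lambda\|u\|_U\|g\|\ge\lambda\langle S_\lambda g,g\rangle\gtrsim\min(1,\lambda).$$
Lemma 5 now applies with $M=2s$. None of this uses Condition B.

*Upper bound.* The variance is $O(h^{-d}/n)$. It therefore suffices to prove $\lambda\|u\|_U\lesssim h^{\bar m}\|f\|_m$ when $\min(m,2s)\ne m_j$. The borderline statement then follows by lowering $m$. If $\kappa=0$, the claim is (A.7), so assume $\kappa>0$.

Let $\vartheta$ be a smooth function that equals one at high frequencies and is supported where $p\asymp\langle\omega\rangle^{-2s}$ (Lemma 1). Put $T=\vartheta(D)(P+\lambda)^{-j}$. By (A.10),
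$$\vartheta(D)u=T(-Q)^ju+TA_\lambda f+TG_\lambda.$$
We bound the three terms in turn.

- The symbol of $TQ^j$ is $O(\langle\omega\rangle^{-j\kappa})$, so $\|TQ^ju\|\lesssim\|u\|_{-j\kappa}$.
- The symbol of $\lambda TA_\lambda$ is $O(\min(1,h\langle\omega\rangle)^{2s})$, so $\lambda\|TA_\lambda f\|\lesssim h^{\min(m,2s)}\|f\|_m$.
- The symbol of $T$ has order $2sj$ uniformly in $\lambda$, and $G_\lambda$ vanishes on a fixed neighborhood of $\bar U$. Hence $\|TG_\lambda\|_U\lesssim\|G_\lambda\|_{-s}\lesssim\|u\|_{-s}+\|f\|$.

Also $\|u-\vartheta(D)u\|\lesssim\|u\|_{-s}$. With $t=\min(j\kappa,s)>0$, we obtain
$$\lambda\|u\|_U\lesssim h^{\min(m,2s)}\|f\|_m+\lambda\|u\|_{-t}.$$

Suppose that (A.7) gives $\lambda\|u\|\lesssim h^{m'}\|f\|_m$ for some $m'$. Then (A.3) shows that
$$\lambda\|u\|_{-t}\lesssim h^{\min(m'+t,2s)}\|f\|_m,$$
with an extra factor $1+|\log h|$ if $m'+t=2s$.

If $m>s+1/2$, take $m'=s+1/2$. The exponent is $\min(m_j,2s)$. The logarithm occurs only if $m_j=2s$. In that case our assumption forces $m<2s$, and the logarithm is harmless.

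If $m\le s+1/2$, take $0<m'<m$ with $m'+t>m$. The exponent then exceeds $m=\bar m$. This proves the claim in all cases. ∎

**Proof of Theorem 3.** In part 1, (A1) gives $\int|\omega|^{2k}\hat\Phi<\infty$, so $\Phi\in C^{2k}$. The coefficients of $r,r^3,\ldots,r^{2k-1}$ in $\phi$ therefore vanish. As in the proof of Proposition 1, Condition A holds, with $\rho$ the multiplicity of the zero at $\sigma$.

By (2.1), $m_1=\rho-k+1/2$. Theorem 1(1) and the assumed rate force $m_1\ge2s=2k+d+1$. Since $\rho$ is an integer, $\rho\ge3k+d+1$.

By Descartes' rule of signs, a polynomial with a positive zero of multiplicity $\rho$ has at least $\rho+1$ nonzero coefficients. Our polynomial has degree at least $\rho>2k$, so it also has $k$ vanishing coefficients below its degree. Its degree is thus at least $\rho+k\ge4k+d+1$.

In part 2, we have $\kappa=s>0$ and $m_1=2s+1/2$. Condition B holds and $\min(m,2s)<m_1$, so Theorem 2 applies with $j=1$. ∎

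## References

Bevilacqua, M., Faouzi, T., Furrer, R. and Porcu, E. (2019). Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. *Ann. Statist.* **47**, 828-856.

Buhmann, M. D. (2003). *Radial Basis Functions: Theory and Implementations.* Cambridge University Press, Cambridge.

Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III.* Springer, Berlin.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

Johnson, M. J. (2001). The $L_2$-approximation order of surface spline interpolation. *Math. Comp.* **70**, 719-737.

Karvonen, T., Santin, G. and Wenzel, T. (2025). General superconvergence for kernel-based approximation. arXiv:2505.11435.

Li, Y., Zhang, H. and Lin, Q. (2023). On the saturation effect of kernel ridge regression. *International Conference on Learning Representations.* arXiv:2405.09362.

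Lin, Y. and Yuan, M. (2006). Convergence rates of compactly supported radial basis function regularization. *Statist. Sinica* **16**, 425-439.

Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.* **23**, 1175-1197.

Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* **11**, 141-156.

Ros-Oton, X. and Serra, J. (2014). The Pohozaev identity for the fractional Laplacian. *Arch. Ration. Mech. Anal.* **213**, 587-628.

Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* **152**, 176-201.

Schaback, R. (2018). Superconvergence of kernel-based interpolation. *J. Approx. Theory* **235**, 1-19.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging.* Springer, New York.

Triebel, H. (1978). *Interpolation Theory, Function Spaces, Differential Operators.* North-Holland, Amsterdam.

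Wendland, H. (1995). Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. *Adv. Comput. Math.* **4**, 389-396.

Wendland, H. (1998). Error estimates for interpolation by compactly supported radial basis functions of minimal degree. *J. Approx. Theory* **93**, 258-272.

Wenzel, T. and Santin, G. (2026). On the optimal shape parameter for kernel methods: sharp direct and inverse statements. arXiv:2601.14070.

Xiang, X., Dai, W., Genton, M. G. and Wang, W. (2026). Rate-preserving shrinking-support Gaussian process prediction. arXiv:2609.31284.
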